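# How Much Federation Does Fairness Need? The Optimal Tradeoff between Rounds, Bits, Accuracy and Demographic Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeng, Chen and Lee asked whether federated learning is necessary for training a fair classifier on decentralized data, and compared several specific training schemes. We answer the question for all protocols in their two-group model. Suppose $I$ clients communicate for $r$ rounds and must come within $\gamma$ of the centralized error and within $\delta$ of the fairness budget. Up to polylogarithmic factors, the number of bits per client that is necessary and sufficient is

$$\max\Big\{1,\ \min\big\{\big((\gamma+\delta)I^{(r-1)/2}\big)^{-1/(2r)},\ \big(\delta I^{r/2}\big)^{-1/r}\big\}\Big\}.$$

The same expression gives the least possible information leakage. Here each client may deploy its own classifier. Requiring one shared classifier costs at most one more round, and we determine its optimal cost for one round, for two clients, and for many clients. As a consequence, with $n=I^a$ samples per client and polylogarithmic messages, reaching the precision of the pooled sample takes exactly $1+\lceil a\rceil$ rounds. The lower bound rests on a multiparty pointer-chasing lemma proved with the entropy power inequality. A protocol that we call FedZoom attains it.

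## 1 Introduction

Demographic parity requires that two groups receive positive predictions at the same rate. It is a constraint on the whole population. When the data belong to several institutions, none of them can check the constraint alone. Zeng, Chen and Lee (2021) introduced a model that isolates this difficulty. All clients have the same label model, so they would agree on the best classifier if fairness were not required. Two kinds of approach have been studied in this model.

**One-shot aggregation.** Each client sends one message. Zeng et al. analyze LFT+Ensemble, where the message is a locally fair classifier and the server averages the classifiers. They show that the average can be unfair for every choice of local fairness budgets.

**Multi-round federation.** The clients communicate repeatedly. Zeng et al. show that local fair training with FedAvg can be fairer than the ensemble and still fall short of centralized fair learning (CFL). Their algorithm FedFB also exchanges group statistics, which they quantize to limit leakage.

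**Goal and Main Contributions.** These comparisons concern particular algorithms and the fairest end of each tradeoff curve. They leave room for a better one-shot message or a better aggregation rule. Zeng et al. also list the three-way tradeoff between accuracy, fairness and privacy as open. We therefore ask:

> *Over all protocols, how many rounds and how much disclosure does fairness require?*

Our contributions are as follows.

- We determine the optimal number of bits, and the optimal information leakage, for every number of rounds, number of clients, excess error and excess disparity (Thm. 1).
- We separate one-shot aggregation from federation. Under strict fairness, the best shared classifier obtainable from one round of $b$-bit messages has excess error about $1/b$, however many clients there are. With two rounds and many clients it is about $1/(b^4\sqrt I)$ (Thm. 2).
- We find the exact number of rounds needed to reach the precision of the pooled sample with short messages (Corollary 3).
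- We give a protocol, FedZoom, that attains all of these bounds (Sec. 4).

## 2 Related work

**Model Fairness.** The optimal classifier under demographic parity applies group-dependent thresholds to the class probability (Menon and Williamson, 2018). Our protocol searches this family.

**Federated Fair Learning for Group Fairness.** Hamman and Dutta (2024) study the conflict between local and global fairness. Federated post-processing algorithms, some with client-dependent classifiers, are given by Duan et al. (2024) and Zhang et al. (2025a,b). Xue and Yu (2026) analyze a non-interactive algorithm under record-level differential privacy, a different privacy notion from the one used here. To our knowledge, none of these works gives matching bounds on rounds and bits.

**Distributed Quantiles and Selection.** Narrowing an interval over several passes goes back to Munro and Paterson (1980). The $\sqrt I$ saving for one-round quantile summaries is due to Huang et al. (2011), and Huang and Yi (2014) prove lower bounds for such summaries. FedZoom uses both ideas. The closest multi-round lower bound we know is that of Assadi, Karpov and Zhang (2019). They show that two sites need $\Omega(n^{1/2r})$ communication to solve a planar linear program with $n$ constraints in $r$ rounds. A two-site argument cannot give the dependence on $I$. Our main technical step shows that having $I$ clients helps by only a factor $\sqrt I$ in *each* round.

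**Information-Theoretic Tools.** Revealing one pointer per round follows Nisan and Wigderson (1993). Applying the entropy power inequality to variables that are independent given the messages is an idea from the Gaussian CEO problem (Oohama, 1998).

## 3 Analysis of Arbitrary Federated Protocols

We state the results here. The lower bounds are proved in Appendix A and the upper bounds in Appendix B.

**Problem Setting.** There are $I\ge2$ clients of equal weight. Client $i$ knows its own distribution $P_i$ of features $x$ and sensitive attribute $a\in\{0,1\}$. Labels follow $y\mid x\sim\mathrm{Bern}(\eta(x))$ at every client. We treat $\eta$ and the pooled proportion $q=\mathbb P(a=1)\in(0,1)$ as public. The unconstrained optimum then needs no communication, so every bit counted below is spent on fairness.

A randomized classifier is a map $f(x,a)\in[0,1]$. If client $i$ deploys $f_i$, the error and the mean difference

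$$\mathrm{MD}(f)=\mathbb P(\hat y=1\mid a=0)-\mathbb P(\hat y=1\mid a=1)$$

are measured on the pooled population. The problem CFL($\varepsilon$) minimizes the error subject to $|\mathrm{MD}|\le\varepsilon$. Client-dependent classifiers do not improve its optimum, since they can be averaged with weights $\mathbb P(i\mid x,a)$. For $\gamma,\delta\in(0,1)$, call $f$ **$(\gamma,\delta)$-optimal** if $|\mathrm{MD}(f)|\le\varepsilon+\delta$ and its error exceeds that of CFL($\varepsilon$) by at most $\gamma$.

In each of $r$ rounds, all clients simultaneously send self-delimiting messages, and the server may then broadcast everything it has received. Public coins, private coins and unlimited computation are allowed. The output is **shared** if it is one classifier computed from the transcript and the public coins. It is **personalized** if client $i$ may also use $P_i$ and its private coins to choose $f_i$.

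We measure cost in two ways.

- The **load** is the expected total number of bits sent by the clients, divided by $I$, on the worst instance.
- The **leakage** is the mutual information in nats between $(P_i)_i$ and the transcript, given the public coins, divided by $I$, under the worst prior.

Leakage is at most load. It is also at most $b$ if each client's whole interaction is $b$-locally differentially private with respect to $P_i$.

Let $B_r$ be the infimum of those $b\ge1$ such that, for all $\eta,q,\varepsilon$, some $r$-round personalized protocol of load at most $b$ is $(\gamma,\delta)$-optimal with probability at least $2/3$ on every instance. Define $B_r^{\rm sh}\ge B_r$ in the same way for shared outputs. The symbols $\tilde O$ and $\tilde\Theta$ hide a fixed power of $r\log(I/(\gamma\delta))$.

### 3.1 The optimal tradeoff for every number of rounds

**Theorem 1 (Rounds, bits, accuracy and fairness).** *For all $r\ge1$, $I\ge2$ and $\gamma,\delta\in(0,1)$, we have $B_r=\tilde\Theta(\beta_r)$, where*

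$$\beta_r=\max\Big\{1,\ \min\big\{\big((\gamma+\delta)I^{(r-1)/2}\big)^{-1/(2r)},\ \big(\delta I^{r/2}\big)^{-1/r}\big\}\Big\}.$$

*The same holds with leakage in place of load. The lower bound holds already for logistic $\eta$, for $\varepsilon=0$, and for groups of equal size at every client.*

Equivalently, up to polylogarithmic factors in $b$, load $b$ suffices exactly when

$$\gamma+\delta\ \ge\ b^{-2r}I^{-(r-1)/2}\qquad\text{or}\qquad \delta\ \ge\ (b\sqrt I)^{-r}.$$

Under strict fairness, each additional round therefore divides the excess error by $b^2\sqrt I$, and no protocol gains more.

**Remark 1.** The hard instances hide the fair threshold in a tree of nested intervals. The correct child of a node is selected by a sum of $I$ independent Gaussian perturbations. Until the clients learn which node matters, they reveal little about their perturbations there on average, and the sum remains nearly Gaussian. The threshold must also fall in a region of very small mass at every level. This is a rare event, and Lemma 7 shows that conditioning on it does not help the protocol.

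### 3.2 One-shot aggregation is strictly worse than federation

**Theorem 2 (Shared classifiers).**

*(a) For all parameters, $B^{\rm sh}_{r+1}=\tilde O(\beta_r)$.*

*(b) If $r\ge2$ and $I\ge\beta_r^2$, then $B_r^{\rm sh}=\tilde\Theta(\beta_r)$.*

*(c) If $r=1$ or $I=2$, then*

$$B^{\rm sh}_r=\tilde\Theta\Big(\max\Big\{1,\ \min\big\{(\gamma+\delta)^{-1/(2r-1)},\ (\delta I^{r/2})^{-1/r}\big\}\Big\}\Big).$$

Under strict fairness, meaning that $\delta$ is polynomially smaller than the entries below and than $(b\sqrt I)^{-r}$, we obtain the following optimal rates.

| Output and setting | Excess error at load $b$ |
|---|---|
| Shared, one round, any $I$ | $b^{-1}$ |
| Shared, $r$ rounds, $I=2$ | $b^{-(2r-1)}$ |
| Shared, $r\ge2$ rounds, $I\ge b^2$ | $b^{-2r}I^{-(r-1)/2}$ |
| Personalized, any $r$ and $I$ | $b^{-2r}I^{-(r-1)/2}$ |

**Remark 2.** The constant fairness gap of LFT+Ensemble is specific to that scheme, since longer one-shot messages remove it. What no one-shot scheme can match is the rate. Under strict fairness, one round gains nothing from additional clients, while two rounds do.

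### 3.3 Matching CFL on finite samples

Suppose that client $i$ holds only $n$ independent samples from $P_i$, that $q\in[0.1,0.9]$, and that the pooled group counts are public. We ask for the precision of the pooled sample, $\gamma=\delta=C_0/\sqrt{nI}$, where $C_0$ is a large absolute constant.

**Corollary 3.** *The optimal one-round load for a shared classifier is $\tilde\Theta(\sqrt n)$. If $n=\lceil I^a\rceil$ for a fixed $a>0$ and $I\to\infty$, then $1+\lceil a\rceil$ rounds suffice with polylogarithmic load and a shared classifier. With fewer rounds the load is $I^{\Omega(1)}$, even for personalized classifiers.*

In particular, when $n\le I$, a second round lowers the load from about $\sqrt n$ to a polylogarithm.

## 4 Proposed Algorithm: FedZoom

**Centralized search.** Index the group-dependent threshold classifiers by $s\in[-1,1]$, and call them $F_s$. Client $i$ contributes a nonincreasing amount $G_i(s)$ to the mean difference of $F_s$. We look for a solution of $\sum_iG_i(s)=T(s)$, where $T$ is a public target curve.

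**Federated search.** The server maintains an interval containing the solution. Values at common points reduce its *length* by a factor $k$. Randomly shifted local quantiles reduce its *mass* by a factor $k\sqrt I$. The excess error is controlled by the product of length and mass.

> **Algorithm 1: FedZoom$(k,r)$**
>
> **ClientUpdate$(i,J,h)$:**
> 1. Send $G_i$ at the endpoints of $J$ and at about $k$ evenly spaced common points of $J$.
> 2. Starting from a random offset, place a mark each time $G_i$ has dropped by a further $h$. Send the marks and their values.
>
> **ServerExecutes:**
> 1. Start with $J=[-1,1]$.
> 2. In each round, estimate $\sum_iG_i$ from the marks. Keep the part of $J$ that is consistent with this estimate and with the values at the common points.
> 3. After round $r$, output $F_s$ for some $s\in J$, or interpolate between reported points to meet the target.

The two ways of finishing give the two terms in $\beta_r$. Appendix B specifies all parameters, including the rounding.

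## 5 Conclusions

**Summary.** In the two-group model of Zeng et al., we have determined how accuracy and fairness trade against rounds and disclosure. Federation is necessary in a quantitative sense: a protocol with fewer rounds must disclose polynomially more.

**Open questions.** **(Theory)** For shared classifiers with $r\ge2$ and $2<I<\beta_r^2$, our bounds match only up to one round. We have not treated more than two groups, equalized odds, or record-level differential privacy. **(Algorithm)** FedZoom post-processes a common score. Its optimal combination with learning that score is unknown.

## A Appendix - Lower bound analysis

In both appendices, $c=2\eta(x)-1$ is the score and $U(f)=\mathbb E[fc]$. The error of $f$ is $\mathbb P(y=1)-U(f)$. Other auxiliary notation is local to each appendix, and $C$ denotes absolute constants.

Split the clients into teams $\mathcal A$ and $\mathcal B$ of sizes $\lceil I/2\rceil$ and $\lfloor I/2\rfloor$. Each team has at least $I/3$ members. Write $\mathrm{KL}(Y)$ for the divergence of the law of $Y$ from $\mathcal N(0,1)$.

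### A.1 Gaussian preliminaries

**Lemma 4.** *Let $Y_1,\dots,Y_n$ be independent, with $d=\frac1n\sum_i\mathrm{KL}(Y_i)<\infty$. Then $n^{-1/2}\sum_iY_i$ is within total variation distance $\sqrt{d/2}$ of some Gaussian of variance one.*

*Proof.* Finite divergence implies finite variance and finite differential entropy $h$, and $\mathrm{KL}(Y)=\frac12\log2\pi+\frac12\mathbb EY^2-h(Y)$. Put $S=n^{-1/2}\sum_i(Y_i-\mathbb EY_i)$. The entropy power inequality (Stam, 1959) gives $h(S)\ge\frac1n\sum_ih(Y_i)$. Also $\mathbb ES^2\le\frac1n\sum_i\mathbb EY_i^2$. Hence $\mathrm{KL}(S)\le d$, and Pinsker's inequality applies. ∎

**Lemma 5.** *Let $Y$ be Gaussian with variance at least $1/3$. For $M,n\ge1$, $0<\omega<1/2$ and $y\in\mathbb R$,*

$$\big|\mathbb P\big(\mathrm{dist}(MY,\,y+n\mathbb Z)\le\omega\big)-2\omega/n\big|\le2\omega/M .$$

*Proof.* The density $\psi$ of $MY$ is at most $1/M$, and its superlevel sets are intervals. An interval of length $l$ contains $l/n$ points of a translate of $n\mathbb Z$, up to an error of one. Integrating over levels gives $|\sum_k\psi(v+nk)-1/n|\le1/M$ for every $v$. Now integrate over $|v-y|\le\omega$. ∎

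The next lemma says that small local corrections cannot cancel the fluctuation of a sum.

**Lemma 6.** *There are absolute constants $s,\alpha\in(0,0.01]$ with the following property. Let the pairs $(V_i,u_i)$, one per client, be independent, with $\frac1I\sum_{i\in\mathcal B}\mathrm{KL}(u_i)\le\alpha$. Then for every $v$, the event*

$$\frac1I\sum_{i\in\mathcal B}|V_i-u_i|\le s^2\quad\text{and}\quad\Big|\sum_iV_i-v\Big|\le s\sqrt I\tag{1}$$

*has probability at most $1/2$.*

*Proof.* Take $\alpha=s^2/24$, and suppose that (1) has probability greater than $1/2$.

**Case 1: $I\le1/s$.** On (1), the sum $\sum_{\mathcal B}u_i$ lies within $2s\sqrt I$ of $v-\sum_{\mathcal A}V_i$. These two quantities are independent. By Lemma 4, this has probability at most $3s+\sqrt{2\alpha}<1/2$.

**Case 2: $I>1/s$.** Let $D_i=\{|V_i-u_i|\le s\}$. On (1), the event $D_i$ holds for at least half of $\mathcal B$. Thus at least $|\mathcal B|/8$ members of $\mathcal B$ have $\mathbb P(D_i)\ge1/8$. By Pinsker's inequality, at most $\alpha I/(2s^2)\le|\mathcal B|/16$ members have $u_i$ at total variation distance more than $s$ from $\mathcal N(0,1)$. Discarding them leaves at least $I/48$ clients. For each of these and each interval $J$ of length $0.1$,

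$$\mathbb P(V_i\in J,\ D_i)\le0.4(0.1+2s)+s\le1/16,$$

so $\mathbb P(V_i\notin J)\ge1/16$.

Write $\mathcal C(V,t)=\sup_y\mathbb P(y\le V\le y+t)$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that, for independent summands and $t\ge t_0>0$,

$$\mathcal C\Big(\sum_iV_i,t\Big)\le C\,\frac t{t_0}\Big(\sum_i\big(1-\mathcal C(V_i,t_0)\big)\Big)^{-1/2}.$$

Take $t_0=0.1$ and $t=\max\{0.1,2s\sqrt I\}$. Then (1) has probability $O(s+I^{-1/2})=O(\sqrt s)$, a contradiction for small $s$. ∎

### A.2 Gaussian pointer chasing

Fix integers $N\ge M\ge2$ with $N$ odd, and fix $0<\omega<1/2$. Identify $\mathbb Z_N$ with $\{-(N-1)/2,\dots,(N-1)/2\}$. Draw the following independent variables.

- Two variables $z_{\mathcal A},z_{\mathcal B}\sim\mathcal N(0,1/2)$, each known to all members of its team.
- For each client $i$, layer $1\le t\le r$ and $j\in\mathbb Z_N$, a private variable $u_i(t,j)\sim\mathcal N(0,1)$.

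Set $S_0=z_{\mathcal A}+z_{\mathcal B}$, and for $t\ge1$ define

$$j_t=\mathrm{round}(MS_{t-1})\bmod N,\qquad S_t=I^{-1/2}\sum_iu_i(t,j_t).$$

Write $S_t=S_t^{\mathcal A}+S_t^{\mathcal B}$ for the contributions of the two teams. Let $E_t=\{\mathrm{dist}(MS_t,\mathbb Z)\le\omega\}$, and let $Q_t$ be the law conditioned on $E_0,\dots,E_{t-1}$. Under $Q_t$, the layers $t,t+1,\dots$ keep their original law and are independent of the earlier variables. In particular $S_t\sim\mathcal N(0,1)$.

Suppose each $P_i$ is a function of the variables known to client $i$, and run a protocol of leakage at most $b$, where $b\ge1$. Put $Z_0=(z_{\mathcal A},z_{\mathcal B})$ and $Z_t=(u_i(t,j_t))_i$. Let $H_t$ consist of the public coins, the first $t$ rounds of messages, and $Z_0,\dots,Z_{t-1}$. It determines $j_1,\dots,j_t$. Define

$$d_i(t,j)=\mathrm{KL}\big(u_i(t,j)\mid H_t\big),\qquad\kappa_t=\frac1I\sum_id_i(t,j_t),\qquad\kappa_0=0.$$

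These are divergences of conditional laws, so they are functions of $H_t$.

**Lemma 7 (Gaussian pointer chasing).** *If $M\ge100r^2b/\alpha^2$, then $Q_t(\kappa_t>\alpha)\le\alpha$ for all $t\le r$, whatever the value of $\omega$.*

*Proof.* We begin with three facts.

First, the two teams are independent given $H_0$. For $t\ge1$, the data and private coins of all clients are mutually independent given $H_t$. Indeed, once $Z_0$ is fixed, each step reveals one function of each client's data and the preceding history. For the same reason, $d_i(t+1,j)$ depends only on $H_t$ and the data and coins of the team of client $i$.

Second, $H_t$ determines $E_0,\dots,E_{t-1}$. Conditioning on these events therefore does not change any conditional law given $H_t$ or a later history.

Third,

$$\mathbb E_{Q_t}\sum_{i,j}d_i(t+1,j)\le Ib.\tag{2}$$

To see this, use superadditivity of divergence from a product measure. It bounds the left side by the mutual information, under $Q_t$, between layer $t+1$ and $H_{t+1}$. That layer is independent of $Z_0,\dots,Z_t$ and the public coins. The chain rule then bounds this information by the total leakage.

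Given $H_t$, let $\rho_{\mathcal A},\rho_{\mathcal B}$ be the densities of $S_t^{\mathcal A},S_t^{\mathcal B}$. By Lemma 4, there are Gaussian densities $\phi_{\mathcal A},\phi_{\mathcal B}$ of variance at least $1/3$ whose total variation distances from them satisfy

$$\tau_{\mathcal A}+\tau_{\mathcal B}\le\sqrt{3\kappa_t}.$$

For $t=0$ take $\phi=\rho$. Define weights $W_t\in[0,1]$, each determined by $H_t$, by $W_0=1$ and

$$W_{t+1}=W_t\,\min\Big\{1,\frac{\phi_{\mathcal A}}{\rho_{\mathcal A}}(S_t^{\mathcal A})\Big\}\min\Big\{1,\frac{\phi_{\mathcal B}}{\rho_{\mathcal B}}(S_t^{\mathcal B})\Big\}.$$

Note that $Q_{t+1}=Q_t(\cdot\mid E_t)$. Lemma 5 gives $\omega\le Q_t(E_t)\le2\omega(1+1/M)$.

*The weighted divergence is small.* Let $i\in\mathcal A$, and condition on $H_t$ and on the data and coins of $\mathcal A$. This fixes $S_t^{\mathcal A}$ and every $d_i(t+1,j)$. After weighting, the density of $S_t^{\mathcal B}$ is at most $\phi_{\mathcal B}$. By Lemma 5 with $n=N$, the conditional expectation of $W_{t+1}\mathbf 1\{E_t,\ j_{t+1}=j\}$ is at most $4\omega/M$ for each $j$. The same holds with the teams exchanged. Sum over $i$ and $j$, use (2), and divide by $I\,Q_t(E_t)$ to obtain

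$$\mathbb E_{Q_{t+1}}[W_{t+1}\kappa_{t+1}]\le4b/M.\tag{3}$$

*Little weight is lost.* Put $\psi=\min\{\rho,\phi\}$ for each team. Then $\int(\phi-\psi)=\tau$ and

$$\psi_{\mathcal A}\psi_{\mathcal B}\ge\phi_{\mathcal A}\phi_{\mathcal B}-(\phi_{\mathcal A}-\psi_{\mathcal A})\phi_{\mathcal B}-\phi_{\mathcal A}(\phi_{\mathcal B}-\psi_{\mathcal B}).$$

Integrate over $E_t$, applying Lemma 5 with $n=1$ to a Gaussian factor in each term. This gives

$$\mathbb E_{Q_t}[W_{t+1}\mathbf 1_{E_t}\mid H_t]\ge2\omega W_t\big[1-\tfrac1M-(1+\tfrac1M)\sqrt{3\kappa_t}\big].$$

Take expectations and divide by $Q_t(E_t)$. By Cauchy–Schwarz and (3) at the preceding step,

$$\mathbb E_{Q_{t+1}}W_{t+1}\ge\mathbb E_{Q_t}W_t-2/M-\sqrt{12b/M}.$$

Consequently,

$$Q_t(\kappa_t>\alpha)\le\mathbb E_{Q_t}[1-W_t]+\frac{\mathbb E_{Q_t}[W_t\kappa_t]}\alpha\le r\Big(\frac2M+\sqrt{\frac{12b}M}\Big)+\frac{4b}{M\alpha}\le\alpha.\qquad∎$$

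### A.3 The hard instances

Set

$$M=\lceil100r^2b/\alpha^2\rceil,\quad L=\lceil C\sqrt{\log(MI)}\rceil,\quad N=2ML+1,\quad\theta=\frac1{100L}.$$

Let $\sigma_0=\theta$, and let $\sigma_t=\theta/\sqrt I$ for $t\ge1$. Define

$$m_0=1,\quad m_{t+1}=\frac{m_t}{2M/\sigma_t+N},\quad w_t=\frac{Mm_{t+1}}{\sigma_t},\quad\ell_t=(2N+1)^{-t},\quad\omega=\frac{m_r}{100}.$$

Then $m_t=2w_t+Nm_{t+1}$. With $X=203ML$ we have, for $t\ge1$,

$$m_t\ge X^{-t}I^{-(t-1)/2},\qquad\ell_t\ge X^{-t}.\tag{4}$$

**The distributions.** Every client has groups of equal size, and $\varepsilon=0$. In group 1 the score is $\pm3/4$ with equal probability. We now describe the score distribution of group 0.

The root of a tree is the interval $[-1/2,1/2]$, with index $0$. To form the children of a node, cut it into $2N+1$ equal pieces and keep the second, the fourth, and so on. Index them from left to right by $\mathbb Z_N$. A node at depth $t$ has length $\ell_t$, and every client gives it total mass $m_t$.

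At an internal node of depth $t$ and index $j$, client $i$ puts mass $w_t(1-\theta u_i(t,j))$ on the left endpoint and $w_t(1+\theta u_i(t,j))$ on the right endpoint. At the root we use $u_i(0,0)=Iz_{\mathcal A}/|\mathcal A|$ for $i\in\mathcal A$, and likewise for $\mathcal B$. These root values average to $S_0$. The leaves are specified in A.4 and A.5.

Each client first clips any variable that it uses in a mass to $[-3L,3L]$, so its distribution is always valid. Atoms are only a convenience. Spreading each over a short interval, and averaging classifiers over these intervals, preserves MD and changes errors arbitrarily little. The bounds therefore hold for continuous features too.

**Typical outcomes.** Call an outcome *typical* if the variables $z$, $S_t$, $u_i(t,j)$ for $t\ge1$, and $|\mathcal B|^{-1/2}\sum_{\mathcal B}u_i(r,j)$ are all at most $L$ in absolute value. On such an outcome, clipping and reduction modulo $N$ have no effect.

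Typical outcomes have probability at least $0.99$ under $Q_r$ and under $Q_{r-1}$. Indeed, the probability of $E_t$ given the earlier layers is constant, so conditioning changes only the laws of the sums $S_t$. Comparing a lattice sum with an integral gives

$$\mathbb P(|S_t|>y\mid E_t)\le2\,\mathbb P(|\mathcal N(0,1)|>y-1)\qquad(y\ge1).$$

Each variable entering $S_t$ equals a multiple of $S_t$, with coefficient at most one, plus an independent centered Gaussian of variance at most one. A union bound over $O(rIN)$ variables proves the claim for large $C$.

**Balance.** Follow the path $j_1,j_2,\dots$ to a leaf, which we call the *final leaf*. On a typical outcome, within the depth-$t$ node of this path, the pooled mass to the right of the chosen child minus the mass to its left is

$$2w_t\sigma_tS_t-2j_{t+1}m_{t+1}=2m_{t+1}(MS_t-j_{t+1}).$$

On the events $E_t$, the total masses on the two sides of the final leaf therefore differ by at most $2\omega$.

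**Near-optimal classifiers.** Let $c^*$ be a median of the pooled group-0 score. Let $f^\circ$ accept the positive scores in group 1 and the scores above $c^*$ in group 0, randomizing at $c^*$ so that $\mathrm{MD}(f^\circ)=0$. Write $\mathbb E_a$ for expectation over clients and scores within group $a$. For any personalized $f$,

$$U(f)-\tfrac{c^*}2\mathrm{MD}(f)=\tfrac12\mathbb E_0[f\,(c-c^*)]+\tfrac12\mathbb E_1[f\,(c+c^*)].$$

The classifier $f^\circ$ maximizes the right side pointwise, so it solves CFL(0). Subtracting shows that every $(\gamma,\delta)$-optimal $f$ satisfies

$$\mathbb E_0\big[|f-f^\circ||c-c^*|\big]+\mathbb E_1\big[|f-f^\circ||c+c^*|\big]\le2(\gamma+\delta).\tag{5}$$

### A.4 Proof of the lower bound in Theorem 1

Use the tree of depth $r$ and the law $Q_r$. Write $m=m_r$ and $\ell=\ell_r$. In a leaf of index $j$:

- a client in $\mathcal A$ puts mass $m$ at the midpoint;
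- a client in $\mathcal B$ puts masses $\frac m2(1\mp\theta u_i(r,j))$ at the left and right endpoints.

On a typical outcome, the midpoint of the final leaf has pooled mass at least $m/2$. The masses on its two sides differ by at most $2\omega+m\theta L<m/2$. It is therefore a median, and we take it as $c^*$.

Let $\mathrm{MD}_i$ be the mean difference at client $i$, so that $\mathrm{MD}(f)=\frac1I\sum_i\mathrm{MD}_i(f_i)$. Put $u_i=u_i(r,j_r)$. For $i\in\mathcal B$, on a typical outcome,

$$\mathrm{MD}_i(f^\circ)=y_i+\tfrac12m\theta u_i,$$

where $y_i$ is a function of $Z_0,\dots,Z_{r-1}$. This holds because every subtree off the path has fixed total mass. Set $y_i=0$ for $i\in\mathcal A$, and define

$$V_i=\frac{2(\mathrm{MD}_i(f_i)-y_i)}{m\theta},\qquad v=-\frac2{m\theta}\sum_iy_i .$$

Given $H_r$, the pairs $(V_i,u_i)$ are independent and $v$ is constant.

At every atom of a client in $\mathcal B$, the factor $|c\mp c^*|$ in (5) is at least $\ell/2$. So if the outcome is typical and the protocol succeeds,

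$$\frac1I\sum_{i\in\mathcal B}|V_i-u_i|\le\frac{8(\gamma+\delta)}{\theta m\ell},\qquad\Big|\sum_iV_i-v\Big|\le\frac{2I\delta}{\theta m}.$$

Suppose the right sides are at most $s^2$ and $s\sqrt I$, respectively. Lemmas 6 and 7 then bound the success probability by $0.01+\alpha+1/2<2/3$. Hence, by (4), a successful protocol must have

$$(\gamma+\delta)I^{(r-1)/2}\ge\frac{X^{-2r}}{CL}\qquad\text{or}\qquad\delta I^{r/2}\ge\frac{X^{-r}}{CL}.$$

In either case $\beta_r\le CXL=O(r^2b\log(rbI))$. Since $\beta_r\le1/\delta$, we conclude that

$$b\ge\frac{\beta_r}{Cr^2\log(rI/\delta)}.$$

This bounds the leakage, and hence also the load. ∎

### A.5 Proof of the lower bound in Theorem 2(c)

Use the tree of depth $r-1$ and the law $Q_{r-1}$. Write $m=m_{r-1}$ and $\ell=\ell_r$. Subdivide each leaf once more into $N$ children, with endpoints $x_j^-<x_j^+$.

Team $\mathcal A$ selects a child $J$ in each leaf by sorting a Gaussian variable into $N$ equiprobable bins. If $r=1$, that variable is $z_{\mathcal A}$. If $I=2$ and $r\ge2$, it is the variable $u_i(r-1,j)$ of the sole member of $\mathcal A$, where $j$ is the index of the leaf. Within the leaf:

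- A client in $\mathcal A$ puts mass $7m/8$ at the midpoint of child $J$. It spreads mass $m/8$ over the $2N$ points $x_j^\pm$, in inverse proportion to their distance from that midpoint.
- A client in $\mathcal B$ puts mass $7m/16$ at each endpoint of the leaf, and mass $\frac m{16N}(1\pm\theta u_i(r,j))$ at $x_j^\pm$.

From now on, $J$ and $x_j^\pm$ refer to the final leaf. Put

$$Y_j=|\mathcal B|^{-1/2}\sum_{i\in\mathcal B}u_i(r,j).$$

**The history does not determine $Y_J$.** Given $H_{r-1}$, the index $J$ is independent of team $\mathcal B$. By Pinsker's inequality, it is within total variation distance $\sqrt{\kappa_{r-1}}$ of uniform. Lemma 7, (2) and Markov's inequality give

$$Q_{r-1}\Big(\frac1I\sum_{i\in\mathcal B}d_i(r,J)>\alpha\Big)\le\alpha+\sqrt\alpha+\frac b{N\alpha}\le2\alpha+\sqrt\alpha.$$

The history $H_r$ determines $J$. By Lemma 4, any function of $H_r$ is within $0.1$ of $Y_J$ with probability at most $2\alpha+\sqrt\alpha+\sqrt{2\alpha}+0.08<1/2$.

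**A good shared classifier determines $Y_J$.** Consider a typical outcome on which the protocol succeeds. Within the final leaf, each side of the midpoint of child $J$ has pooled mass at most $11m/32$. This midpoint is therefore a median $c^*$.

Since $\sum_{j,\pm}|x_j^\pm-c^*|^{-1}\le C\log N/\ell$, the pooled mass of each $x_j^\pm$ times its distance from $c^*$ is at least $m\ell/(C\log N)$. Inequality (5) gives

$$\sum_{j,\pm}|f-f^\circ|(x_j^\pm)\le\frac{C(\gamma+\delta)\log N}{m\ell}.\tag{6}$$

Because $f$ is shared, it is a function of $H_r$. We can thus write

$$\mathrm{MD}(f)=y+\frac{m\theta\sqrt{|\mathcal B|}}{16NI}\sum_jY_j\big(f(x_j^+)-f(x_j^-)\big)+e,$$

where $y$ is a function of $H_r$, and $e$ is the group-0 integral of $f-f^\circ$ outside the final leaf. If $r=1$, then $e=0$. Otherwise $I=2$, and all outside atoms are at distance at least $N\ell$ from $c^*$. In that case (5) gives $|e|\le2(\gamma+\delta)/(N\ell)$.

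With $f^\circ$ in place of $f$, the sum over $j$ equals $2Y_J$. By (6) and $|\mathrm{MD}(f)|\le\delta$, a fixed multiple of $y$ estimates $Y_J$ with error at most

$$CL\Big(\frac{\delta N\sqrt I}{m}+\frac{(\gamma+\delta)\log N}{m\ell}\Big).$$

Typical success has probability greater than $1/2$, so this quantity must exceed $0.1$. In both cases $m\ge(2X)^{-(r-1)}$, $\ell\ge X^{-r}$ and $N\le X$. Therefore

$$\min\big\{(\gamma+\delta)^{-1/(2r-1)},\,(\delta I^{r/2})^{-1/r}\big\}\le CXL\log N.$$

Since $XL=O(r^2b\log(rbI))$, the claim follows as in A.4. ∎

## B Appendix - FedZoom analysis and algorithm description

We may assume $\varepsilon+\delta<1$, since otherwise the unconstrained optimum is acceptable.

### B.1 The path of classifiers

Let $g=\mathbf 1\{a=0\}/(1-q)-\mathbf 1\{a=1\}/q$. Then $\mathrm{MD}(f)=\mathbb E[fg]$, $|g|>1$ and $\mathbb E|g|=2$. The classifier $f_\lambda=\mathbf 1\{c>\lambda g\}$ maximizes $U-\lambda\,\mathrm{MD}$. Define

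$$\Lambda=\operatorname{arcsinh}(2/\gamma),\qquad\lambda(s)=\gamma\sinh(\Lambda s),\qquad\nu=\frac\gamma{128\Lambda},$$

$$F_s=\frac1{2\nu}\int_{s-\nu}^{s+\nu}f_{\lambda(u)}\,du,\qquad G_i(s)=\frac1I\mathbb E_{P_i}[F_sg].$$

For $0\le h\le1/\Lambda$,

$$|\lambda(s\pm h)-\lambda(s)|\le\gamma\cosh(\Lambda s)(e^{\Lambda h}-1)\le2\Lambda h\,(|\lambda(s)|+\gamma).\tag{7}$$

Each $G_i$ is nonincreasing and $1/\nu$-Lipschitz. Since $\lambda(1-\nu)\ge1$, we have $\sum_iG_i(\pm1)=\mp1$. The target curve is

$$T(s)=(\varepsilon+\delta/2)\max\{-1,\min\{1,s/\nu\}\}.$$

It spends part of the fairness slack on accuracy. This is why $\gamma+\delta$ appears in the next lemma, rather than $\gamma$ alone.

**Lemma 8 (Length times mass).** *Let $s\in[-1,1]$. Let each $f_i$ be a convex combination of $F_{s_i^-}$ and $F_{s_i^+}$, where $s_i^-\le s\le s_i^+$ and $s_i^+-s_i^-\le h\le1/(2\Lambda)$. Put $m=\sum_i(G_i(s_i^-)-G_i(s_i^+))$. If*

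$$|\mathrm{MD}(f)-T(s)|\le\delta/4\quad\text{and}\quad hm\le\frac{\gamma+\delta}{32\Lambda},$$

*then $f$ is $(\gamma,\delta)$-optimal.*

*Proof.* The disparity bound is immediate. Put $\lambda=\lambda(s)\in[-2,2]$ and $R=\mathbb E[(f_\lambda-f)(c-\lambda g)]$.

The classifiers $f_\lambda$ and $F_s$ differ only where $c/g\in[\lambda(s-\nu),\lambda(s+\nu)]$. The classifiers $F_s$ and $f_i$ differ only where $c/g\in[\lambda(s-h-\nu),\lambda(s+h+\nu)]$. Also $\mathbb E[|F_s-f||g|]\le m\le2$, because $F_ug$ is pointwise nonincreasing in $u$. By (7),

$$R\le2\Lambda(|\lambda|+\gamma)(hm+4\nu)\le\frac{(|\lambda|+\gamma)(\gamma+\delta)}8\le\frac{|\lambda|\delta}8+\frac\gamma2.$$

If $f^*$ solves CFL($\varepsilon$), the optimality of $f_\lambda$ gives

$$U(f^*)-U(f)\le R+|\lambda|\varepsilon-\lambda\,\mathrm{MD}(f).$$

If $|s|\ge\nu$, then $\lambda\,\mathrm{MD}(f)\ge|\lambda|(\varepsilon+\delta/4)$. If $|s|<\nu$, then $|\lambda|\le\gamma/64$. In both cases the right side is at most $\gamma$. ∎

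### B.2 One round of FedZoom

Fix an integer $k\ge4\Lambda$. Let $K=\lceil Cr\log(kI/(\gamma\delta))\rceil$ and

$$\ell_t=2k^{-t},\qquad\mu_t=3\big(k\lceil\sqrt I\rceil\big)^{-t},\qquad h_t=\frac{\mu_t}{KIk},\qquad\xi=\frac{h_r}{\lceil1/\delta\rceil}.$$

Let $\Gamma$ be the grid on $[-1,1]$ of spacing $\ell_p$, for the least $p\ge r$ with $\ell_p\le\nu\xi$. For large $C$ we have

$$K\ge100\log(r|\Gamma|),\qquad(2I+1)\xi\le\min\{\delta/4,\ \mu_r/8\}.$$

Clients use the rounded curves $\tilde G_i=\xi\lfloor G_i/\xi\rfloor$ on $\Gamma$. Each drops by $0$ or $\xi$ per grid step. A grid point and its value take $O(K)$ bits. The *mass* of an interval is the drop of $\sum_i\tilde G_i$ across it.

Put $\Phi=\sum_i\tilde G_i-T$, and let $s^*$ be the last grid point with $\Phi\ge0$. The function $\Phi$ is nonincreasing, and $0\le\Phi(s^*)\le(I+1)\xi$.

Start from $J_0=[-1,1]$. Given $J_t=[u,v]$, round $t+1$ proceeds as follows.

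1. Each client reports $\tilde G_i$ at the *common points*. These are $u$, $v$ and the points of $-1+\ell_{t+1}\mathbb Z$ in $J_t$.
2. Client $i$ draws $o_i$ uniformly from $\{\xi,2\xi,\dots,h_t\}$. Its *marks* are the first grid points of $J_t$ at which $\tilde G_i(u)-\tilde G_i(s)$ equals $o_i,\ o_i+h_t,\ o_i+2h_t,\dots$. It reports them with their values.
3. The server computes $\hat\Phi(s)=\sum_i\tilde G_i(u)-h_t\cdot\#\{\text{marks}\le s\}-T(s)$, counting marks with multiplicity.
4. The signs of $\Phi$ at the common points identify a cell containing $s^*$. The server intersects this cell with the convex hull of $\{s\in J_t\cap\Gamma:|\hat\Phi(s)|\le\mu_{t+1}/4\}$ to obtain $J_{t+1}$. If the intersection is empty, it takes any grid point.

**Lemma 9.** *With probability at least $1-1/|\Gamma|$, every $J_t$ contains $s^*$, has length at most $\ell_t$ and has mass at most $\mu_t$. On this event, $|\Phi|\le3\mu_t/8$ on $J_t$ for $t\ge1$. The load is $O(rK^2k)$.*

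*Proof.* The claims hold for $J_0$. Fix $s\in J_t\cap\Gamma$. The number of marks of client $i$ up to $s$ has mean $(\tilde G_i(u)-\tilde G_i(s))/h_t$ and takes at most two consecutive values. These counts are independent across clients. Since $\mu_{t+1}\ge h_tK\sqrt I/2$, Hoeffding's inequality gives

$$\mathbb P\big(|\hat\Phi(s)-\Phi(s)|>\mu_{t+1}/8\big)\le2e^{-K^2/128}.$$

Take a union bound over grid points and rounds.

Outside the failure event, the hull in step 4 contains $s^*$. By monotonicity, $|\Phi|\le3\mu_{t+1}/8$ throughout the hull. Since $T$ is nondecreasing, the mass of the hull is at most the drop of $\Phi$ across it, which is below $\mu_{t+1}$. The cell has length at most $\ell_{t+1}$. This completes the induction.

On this event, each round has at most $\mu_t/h_t+I=O(KIk)$ marks in total. On the failure event, each client reports $O(|\Gamma|)$ points per round. The bound on the expected load follows. ∎

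### B.3 Proof of the upper bounds in Theorems 1 and 2

Assume the event of Lemma 9. There are four ways to finish.

**Case 1: one threshold.** Output the shared classifier $F_s$ for any grid point $s\in J_r$. Then $|\mathrm{MD}(F_s)-T(s)|\le\mu_r$. Lemma 8 applies with $h=0$ whenever $3(k\sqrt I)^{-r}\le\delta/4$.

**Case 2: personalized interpolation.** Let $\bar G_i$ be the linear interpolation on $J_{r-1}$ of all values that client $i$ reported in round $r$. Since $s^*\in J_{r-1}$, continuity gives a point $s\in J_{r-1}$ with $|\sum_i\bar G_i(s)-T(s)|\le(I+1)\xi$.

Client $i$ mixes the classifiers at its two reported points adjacent to $s$, using the interpolation weights. The resulting mean difference is within $(2I+1)\xi\le\delta/4$ of $T(s)$. In Lemma 8 we may take $h=\ell_r$, and we have $m\le I(h_{r-1}+\xi)\le2\mu_{r-1}/k$. Thus

$$hm\le12\,k^{-2r}I^{-(r-1)/2}.$$

**Case 3: shared interpolation.** Proceed as in Case 2, but use only the common points. All clients then use the same mixture. Now $m\le2\mu_{r-1}$, so

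$$hm\le12\,k^{-(2r-1)}I^{-(r-1)/2}.$$

**Case 4: shared interpolation with adapted points, for $r\ge2$.** The marks of round $r-1$ carry weight $h_{r-2}$, and

$$\frac{\mu_{r-1}}{K\sqrt I}\le h_{r-2}\le\frac{2\mu_{r-1}}{K\sqrt I}.$$

By the accuracy of $\hat\Phi$, at most $2K\sqrt I$ of these marks lie in $J_{r-1}$ beyond its left endpoint. Sort them, and add every $\lceil\sqrt I/k\rceil$-th one to the common points of round $r$. This adds at most $2Kk$ points, so the load bound is unchanged.

The number of marks in a half-open grid interval is a sum of independent Bernoulli variables, some of them constant. Its mean is the mass of the interval divided by $h_{r-2}$. Apply the Chernoff bound and a union bound. Except with probability $|\Gamma|^2e^{-K/8}$, every such interval in $J_{r-2}$ has mass at most $h_{r-2}(2n'+K)$, where $n'$ is its number of marks.

At most $\lceil\sqrt I/k\rceil$ marks lie strictly between adjacent common points, and one grid step has mass at most $I\xi$. Shared interpolation therefore has $m=O(\mu_{r-1}/\min\{k,\sqrt I\})$, and

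$$hm=O\Big(\frac{k^{-(2r-1)}I^{-(r-1)/2}}{\min\{k,\sqrt I\}}\Big).$$

**Choice of $k$.** Take $k=\lceil C\Lambda\beta_r\rceil$, which gives load $\tilde O(\beta_r)$. If the second term attains the minimum in $\beta_r$, use Case 1. Otherwise, by Lemma 8:

- Case 2 proves the upper bound in Theorem 1.
- Case 3 with $r+1$ rounds proves Theorem 2(a).
- Case 4 proves the upper bound in Theorem 2(b), since there $\min\{k,\sqrt I\}\ge\beta_r$. The lower bound in that part follows from Theorem 1.

For Theorem 2(c), replace $\beta_r$ by the expression stated there and use Cases 1 and 3. ∎

### B.4 Proof of Corollary 3

A client that knows $P_i$ can draw its own sample. In the hard instances, the group labels are fair coins independent of the hidden variables, so they can be drawn publicly. The lower bounds of Theorems 1 and 2 therefore apply to protocols that use samples.

For the upper bounds, run FedZoom on the empirical distributions and finish with Case 1. The output is a mixture of groupwise threshold rules. The CFL optimum can also be taken to be such a mixture, since a randomized threshold is the most accurate rule at any given acceptance rate. Threshold rules form a class of bounded VC dimension. The standard uniform convergence bound for independent samples therefore shows that, with probability $0.99$, the empirical and true values of $U$ and MD differ by at most $e=O(1/\sqrt{nI})$ on all such mixtures.

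Run the protocol with budget $\varepsilon+e$ and with both tolerances equal to $e$. The CFL($\varepsilon$) optimum is then empirically feasible, so the output is $(3e,3e)$-optimal for the true distributions. The load is

$$\tilde O\Big(\max\big\{1,\ (n/I^{r-1})^{1/(2r)}\big\}\Big).$$

For $r=1$ this is $\tilde O(\sqrt n)$, which matches Theorem 2(c). For $n=\lceil I^a\rceil$, it is polylogarithmic when $r\ge1+a$. When $r<1+a$, Theorem 1 gives a load of

$$\tilde\Omega\Big(\min\big\{I^{(a+2-r)/(4r)},\ I^{(a+1-r)/(2r)}\big\}\Big),$$

and both exponents are positive. ∎
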